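\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\opt}{\operatorname{opt}}

\title{Bounded Range Cuts: Algorithms and Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In range clustering each node of a similarity graph carries a scalar value, and the range of a cluster is the difference between its extreme values. We study the cheapest way to cut a graph into clusters of range at most $D$, and ask how far this bound must be relaxed before the optimal cut weight can be matched efficiently. The answer is a factor of exactly $2$. One minimum $s,t$-cut gives clusters of range at most $2D$ whose cut weight and number are no larger than in any clustering of range $D$. Every smaller constant factor is NP-hard, even on planar graphs. With at most $k$ clusters, for fixed $k\ge3$, the factor $2-1/\lceil k/2\rceil$ is achievable, and every factor below $2-1/(\lceil k/2\rceil-1)$ is NP-hard. If the range bound is not relaxed, the best factor on the cut weight is also $2$, under the Unique Games Conjecture. This settles the approximability of the undirected triangle-cast problem of Chekuri and Madan. For range factors strictly between $1$ and $2$, the best cut factor is strictly between $1$ and $2$.
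\end{abstract}

\section{Introduction}

A segmentation of an image should place its boundaries between dissimilar pixels, and the intensity or texture should vary little inside each segment. The first goal is measured by the weight of a cut. For the second, Hochbaum \cite{Hoc} proposed the \emph{range} of a cluster, its largest value minus its smallest. She studied the sum of the ranges, a normalized sum, and the maximum range. She combined each of the two sums with a cut term, but treated the maximum range only on its own.

Of these criteria, the maximum is the one that expresses a tolerance on every segment. We therefore consider the cheapest cut into clusters of range at most $D$. This problem is NP-hard. A tolerance is seldom known exactly, however, which suggests the following question.
\begin{quote}
By what factor must the tolerance be enlarged so that a polynomial time algorithm can match the optimal cut weight for the original tolerance?
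\end{quote}
We show that the factor is exactly $2$, and that for a fixed limit of $k$ clusters it is $2-2/k+O(1/k^2)$. We also bound the loss in cut weight when less slack is allowed.

The threshold comes from parity. If each value lies in at most two consecutive intervals of a sequence, then a node only has to choose between an odd interval and an even one. One minimum cut makes all these choices optimally, and intervals of length $2D$ can always be arranged in this way. With less slack, the constraints can be linked into odd cycles, and these encode vertex cover.

\subsection{Notation and preliminaries}

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges, rational weights $w_{uv}\ge0$ and rational node values $\alpha_v$, not necessarily distinct. For a partition $P$ of $V$, let $C(P)$ be the total weight of the edges between different clusters, and let
\[
R(P)=\max_{S\in P}\ \Bigl(\max_{v\in S}\alpha_v-\min_{v\in S}\alpha_v\Bigr).
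\]
For $D\ge0$ define
\[
\opt_k(D)=\min\{C(P): |P|\le k,\ R(P)\le D\},\qquad \opt(D)=\opt_n(D).
\]
Here $k$ is an upper limit on the number of clusters, whereas \cite{Hoc} prescribes that number exactly. When $k$ is not mentioned there is no limit.

A \emph{$(\rho,\beta)$-algorithm} returns a partition with $|P|\le k$, $R(P)\le\rho D$ and $C(P)\le\beta\opt_k(D)$. It may instead report failure if $\opt_k(D)=\infty$. For randomized algorithms the bound on $C(P)$ is in expectation, and the other two bounds always hold.

The \emph{$(\rho,\beta)$-gap problem for $k$ clusters} is to distinguish $\opt_k(D)\le B$ from $\opt(\rho D)>\beta B$. A $(\rho,\beta)$-algorithm for any cluster limit that is at least $k$ would solve it.

We write $T(m,n)$ for the time to find a minimum $s,t$-cut in a network with $n+2$ nodes and $O(m+n)$ arcs. The total variation distance of two distributions is $\|p-p'\|=\frac12\sum_i|p(i)-p'(i)|=1-\sum_i\min\{p(i),p'(i)\}$.

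A set of nodes \emph{fits position $z$} if its values lie in $[z,z+D]$. Our reductions use the following device. For $x\le y\le x+D$, a \emph{node of type $(x,y)$} is a node of value $y$ together with a pendant node of value $x+D$, joined by an edge of infinite weight. A sufficiently large finite weight serves equally well. We treat the pair as one node. Two properties are immediate:
\begin{itemize}
\item[(T1)] A node of type $(x,y)$ fits position $z$ if and only if $x\le z\le y$.
\item[(T2)] A cluster containing nodes of types $(x,y)$ and $(x',y')$ has range at least $D+x'-y$.
\end{itemize}

\subsection{Bounded range problems and related cut problems}

Table~\ref{tb:form} lists three ways to combine the maximum range with the cut. The last is the counterpart, for the maximum, of the \textsf{min range cut} problem of \cite{Hoc}.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
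\textbf{Problem} & \textbf{Formulation}\\\hline\hline
\textsf{bounded range cut} & $\min\{C(P):R(P)\le D\}$\\
\textsf{budgeted max range} & $\min\{R(P):C(P)\le B\}$\\
\textsf{min max range cut} & $\min\ R(P)+C(P)$\\\hline
\end{tabular}
\caption{The problems, each over partitions into at most $k$ clusters.}\label{tb:form}
\end{table}

The closest earlier result is due to Chekuri and Madan \cite{CM}. They give a $2$-approximation for multicut when the demand graph has no induced matching of a fixed size, by a reduction to the uniform metric labeling problem of Kleinberg and Tardos \cite{KT}. The \textsf{bounded range cut} problem is multicut with a demand between $u$ and $v$ whenever $|\alpha_u-\alpha_v|>D$. Given two disjoint demands, the smallest of their four values differs by more than $D$ from both upper values. So there is no induced matching of size two, and \cite{CM} supplies a $(1,2)$-algorithm.

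Chekuri and Madan ask for the approximability of \emph{triangle-cast}, the multicut problem with demands $(s_i,t_j)$ for all $i\le j$ \cite[Question~1]{CM}. One might hope to beat $2$, as one can for multiway cut, which has a $1.2965$-approximation \cite{SV}. We show that $2$ is optimal for both undirected triangle-cast and \textsf{bounded range cut} under the Unique Games Conjecture (UGC) \cite{Khot}. A proof of that conjecture appears in the recent preprint \cite{OAI}. We keep it as a stated hypothesis, used only in Section~\ref{sec:ugc}.

Diameter objectives have also been studied for clusters that must be connected in a given graph \cite{DELRRSW}, without a cut objective. We know of no earlier work on relaxing the range bound to match the optimal cut. Tables~\ref{tb:k} and~\ref{tb:trade} summarize our results.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Cluster limit} & \textbf{Factor achieved} & \textbf{Minimum cuts} & \textbf{NP-hard below}\\\hline\hline
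$k=2$ & $1$ & $O(1)$ & \\
$k=3,4$ & $3/2$ & $O(1)$ & $3/2$\\
fixed $k\ge5$ & $2-1/\lceil k/2\rceil$ & $2^{O(k)}$ & $2-1/(\lceil k/2\rceil-1)$\\
in the input, or none & $2$ & one & $2$\\\hline
\end{tabular}
\caption{The range factor needed to match the optimal cut weight.}\label{tb:k}
\end{table}

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Range factor} & \textbf{Cut factor achieved} & \textbf{Hard below}\\\hline\hline
$1$ & $2$ (known \cite{CM,KT}) & $2$ (UGC)\\
$1+\epsilon$,\ \ $0<\epsilon\le1$ & $2-\epsilon/12$ & $2-O(1/\log^*(1/\epsilon))$ as $\epsilon\to0$ (UGC)\\
$2-\eta$,\ \ $0<\eta\le1/2$ & $\min\{4/3,\ 1/(1-\eta)\}$ & $1+\Omega(\eta)$\\
$2$ & $1$ & \\\hline
\end{tabular}
\caption{The trade-off between range and cut weight.}\label{tb:trade}
\end{table}

\medskip\noindent\textbf{Paper overview:} Sections~\ref{sec:two} and~\ref{sec:k} give the algorithms that match the optimal cut, and Section~\ref{sec:np} gives the corresponding hardness results. Section~\ref{sec:trade} treats intermediate range factors and \textsf{min max range cut}. Section~\ref{sec:ugc} treats range factors close to $1$. Section~\ref{sec:conc} lists what remains open.

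\section{Bounded range cut with doubled range}\label{sec:two}

Suppose that each node $v$ has a nonempty list $L_v$ of integer labels. A \emph{labeling} chooses a label from each list. Its cost is the weight of the edges whose ends have different labels. We use the standard representation of quadratic binary functions by cuts \cite{PR}.

\begin{lem}\label{lem:parity}
If every list is contained in a pair of consecutive integers, then a labeling of minimum cost can be found with one minimum $s,t$-cut.
\end{lem}
\begin{proof}
Choose $j_v$ with $L_v\subseteq\{j_v,j_v+1\}$. Let $x_v=1$ if $v$ takes the odd label of this pair, and $x_v=0$ if it takes the even one. Consider an edge $uv$ with $j_u\le j_v$. If $j_v\ge j_u+2$, the edge is always cut and can be ignored. If $j_v=j_u+1$, it is uncut only when both ends take the label $j_v$. The indicator that the edge is cut is therefore
\[
\begin{array}{ll}
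x_u(1-x_v)+x_v(1-x_u)&\text{if }j_v=j_u,\\
(1-x_u)+x_u(1-x_v)&\text{if }j_v=j_u+1\text{ is odd},\\
x_v+x_u(1-x_v)&\text{if }j_v=j_u+1\text{ is even}.
\end{array}
\]
With $x_s=1$ and $x_t=0$, every term has the form $x_a(1-x_b)$. Represent it by an arc $(a,b)$ of capacity $w_{uv}$. If $L_v$ has one element, fix $x_v$ by an infinite arc $(s,v)$ or $(v,t)$. The finite cuts, with source set $\{a:x_a=1\}$, now correspond to the labelings, and their capacities equal the costs up to a constant.
\end{proof}

Let $a_1$ be the smallest node value, and let $a_{j+1}$ be the smallest node value greater than $a_j+D$, as long as one exists. Call $a_1<\dots<a_p$ the \emph{anchors}. This scan is the feasibility check for \textsf{min max $k$ range} in \cite{Hoc}. Any two anchors differ by more than $D$, so every partition with $R(P)\le D$ has at least $p$ clusters.

\begin{thm}\label{thm:two}
In time $O(n\log n+T(m,n))$ one can find a partition $P$ with $|P|\le p$, $R(P)\le2D$ and $C(P)\le\opt(D)$. This gives a $(2,1)$-algorithm for all cluster limits at once.
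\end{thm}
\begin{proof}
Let $L_v=\{j:a_j\le\alpha_v\le a_j+2D\}$. These lists are nonempty. Since $a_{j+2}>a_j+2D$, Lemma~\ref{lem:parity} applies. Let $P$ consist of the label classes of an optimal labeling. Then $|P|\le p$ and $R(P)\le2D$.

Let $P^*$ attain $\opt(D)$. The smallest value in a cluster of $P^*$ lies in some interval $[a_j,a_j+D]$. All values in that cluster then lie in $[a_j,a_j+2D]$, so the whole cluster can take the label $j$. This labeling cuts only edges that $P^*$ cuts. Hence $C(P)\le C(P^*)$.
\end{proof}

\section{Bounded range cut with $k$ clusters}\label{sec:k}

The intervals in Theorem~\ref{thm:two} accommodate a cluster at any position. When there are few clusters, we can give up some positions and shorten the intervals. We try several choices of the positions to give up, in the spirit of the shifting technique of Hochbaum and Maass \cite{HM}. The two extreme positions are known in advance, and the construction never gives them up.

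Let $h=\lceil k/2\rceil$ and $q=2h-1$. The case $D=0$ is covered by Theorem~\ref{thm:two}, so scale the values to make $D=h$. Put
\[
a=\min_v\alpha_v,\qquad b=\max_v\alpha_v-D.
\]
If $b\le a$, the partition $\{V\}$ is optimal, so assume $a<b$. The function
\[
c_0(x)=\lceil x-a\rceil+\lfloor x-b\rfloor
\]
is nondecreasing and satisfies $c_0(x+1)=c_0(x)+2$. Define $c$ on $[a,b]$ by $c(a)=c_0(a)+\frac12$, $c(b)=c_0(b)-\frac12$, and $c(x)=c_0(x)$ otherwise. Since $c_0$ jumps immediately after $a$ and on reaching $b$, the function $c$ is also nondecreasing. For a shift $r\in\{0,\dots,q-1\}$ define the \emph{windows}
\[
W_j=\{x\in[a,b]:\ r+jq<c(x)<r+(j+1)q\},\qquad j\in\mathbb Z .
\]

\begin{lem}\label{lem:windows}
The windows have the following properties.
\begin{enumerate}
\item[(i)] Two points of one window differ by at most $h-1$.
\item[(ii)] If $x\in W_i$, $y\in W_j$ and $j\ge i+2$, then $y-x>h$.
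\item[(iii)] For any set of at most $2h-2$ points of $(a,b)$, there is a shift whose windows cover these points as well as $a$ and $b$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $x<y$ lie in one window, and let $e$ be the number of them that belong to $\{a,b\}$. The value of $c$ is an integer plus $\frac12$ at $a$ and $b$, and an integer elsewhere. Thus
\[
c(y)-c(x)\le q-2+e/2=2h-3+e/2.
\]
Suppose that $y-x>h-1$. From $x$ to $y$, each of the two terms of $c_0$ grows by at least $h-1$. If $x=a$ the first term grows by at least $h$, and if $y=b$ the second does. So $c_0(y)-c_0(x)\ge2h-2+e$. This gives $c(y)-c(x)\ge2h-2+e/2$, a contradiction.

(ii) Since $c(x)<c(y)$, we have $x<y$, and so $x\ne b$ and $y\ne a$. Therefore
\[
c_0(x)\le c(x)<r+(i+1)q,\qquad c_0(y)\ge c(y)>r+(i+2)q.
\]
By integrality, $c_0(y)\ge c_0(x)+2h+1>c_0(x+h)$. Hence $y>x+h$.

(iii) A point $x$ is uncovered only if $c(x)$ is an integer congruent to $r$ modulo $q$. This never happens for $a$ or $b$. Each other point excludes one of the $2h-1$ shifts.
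\end{proof}

\begin{algorithm}[htb]
\caption{Bounded Range Cut with $k$ Clusters}\label{alg:k}
\begin{algorithmic}[1]
\STATE If there are more than $k$ anchors, report failure.
\FOR{$r=0,\dots,q-1$}
\STATE For each node $v$, let $L_v=\{j:W_j\cap[\alpha_v-D,\alpha_v]\ne\emptyset\}$.
\FOR{each $J\subseteq\bigcup_vL_v$ with $|J|\le k$ that meets every list}
\STATE Find an optimal labeling for the lists $L_v\cap J$.
\ENDFOR
\ENDFOR
\STATE Return the classes of the cheapest labeling found, or report failure if there is none.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:k}
Algorithm~\ref{alg:k} is a $(2-1/\lceil k/2\rceil,\,1)$-algorithm for the cluster limit $k$. It solves at most $k16^k$ minimum $s,t$-cut problems.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:windows}(ii), an interval of length $D$ meets at most two windows, and their indices are consecutive. So Lemma~\ref{lem:parity} applies in line~5. Each list is computed from the $O(h)$ breakpoints of $c$ in the corresponding interval.

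Every interval $[\alpha_v-D,\alpha_v]$ lies in $[a_i-D,a_i+D]$ for some anchor $a_i$. There are at most $k$ anchors, so at most $4k$ labels occur for each shift. Since $q\le k$, the bound on the number of cuts follows.

By Lemma~\ref{lem:windows}(i), the values of two nodes with the same label differ by at most $(h-1)+D=(2-1/h)D$. At most $k$ labels are used.

Finally, let $P^*$ attain $\opt_k(D)$. Each cluster $S$ fits the position $x_S=\min\{b,\min_{v\in S}\alpha_v\}\in[a,b]$. A cluster containing the smallest value has position $a$, and one containing the largest value has position $b$. At most $2h-2$ other positions remain. By Lemma~\ref{lem:windows}(iii), some shift covers all the positions. Label each $S$ by the window containing $x_S$. This labeling respects the lists, uses at most $k$ labels and costs at most $C(P^*)$. The algorithm tries this shift and this set of labels.
\end{proof}

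\begin{cor}\label{cor:budget}
The \textsf{budgeted max range} problem has a $2$-approximation using $O(\log n)$ minimum cuts, and a $(2-1/\lceil k/2\rceil)$-approximation using $2^{O(k)}\log n$ minimum cuts.
\end{cor}
\begin{proof}
The optimum $D^*$ is one of the distinct differences $0=d_0<d_1<\cdots$ of node values. Call $d_i$ successful if the $(\rho,1)$-algorithm, run with $D=d_i$, returns a partition of cut weight at most $B$. Every $d_i\ge D^*$ is successful. Binary search finds a successful $d_i$ such that $i=0$ or $d_{i-1}$ is unsuccessful. Then $d_i\le D^*$, and the partition returned has range at most $\rho D^*$.
\end{proof}

\section{Hardness of range factors below 2}\label{sec:np}

The distance $h(h-1)$ can be covered in $h-1$ steps of length $h$ or in $h$ steps of length $h-1$. These two routes have different parities, and the reduction below is built on that difference. Odd cycles play a similar role in Karzanov's hardness results for $0$-extension \cite{Kar}.

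\begin{thm}\label{thm:np}
The following problems are NP-hard.
\begin{enumerate}
\item[(i)] The $(\rho,1)$-gap problem for $3$ clusters, for $1\le\rho<3/2$.
\item[(ii)] The $(\rho,1)$-gap problem for $2h+1$ clusters on planar graphs, for each integer $h\ge2$ and $1\le\rho<2-1/h$.
\item[(iii)] The $(2-\eta,\,1+\kappa\eta)$-gap problem, for $0<\eta\le1$, where $\kappa>0$ is an absolute constant.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i). Take an instance of the NP-hard $3$-terminal cut problem \cite{DJPSY}, and let $D=2$. Give the terminals the types $(0,0)$, $(1,1)$ and $(2,2)$, and give every other node the type $(0,2)$. By (T1), every partition into three sets with one terminal each has range $2$. By (T2), every partition of finite cut weight and range less than $3$ separates the terminals.

Part (ii). Let $H$ be a graph and $\tau(H)$ its vertex cover number. Put $D=h$ and $M=h(h-1)$. Build $G$ as follows, giving weight $1$ to every edge listed.
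\begin{itemize}
\item For each vertex $v$ of $H$, take a node $v$ of type $(-h,0)$. Join it by an edge $e_v$ to a new node of type $(-h,-h)$.
\item For each edge $uv$ of $H$, take a node $z_{uv}$ of type $(M,M+h)$. Join it by an edge $e_{uv}$ to a new node of type $(M+h,M+h)$.
\item For each edge $uv$ of $H$, with its ends in an arbitrary fixed order, join $u$ to $z_{uv}$ by a path with $h$ edges, whose inner nodes have the types
\[(0,h),\ (h,2h),\ \dots,\ (M-h,M).\]
Join $v$ to $z_{uv}$ by a path with $h+1$ edges, whose inner nodes have the types
\[(0,h-1),\ (h-1,2h-2),\ \dots,\ (M-h+1,M).\]
\end{itemize}
Each unit edge joins a \emph{lower end} of some type $(\cdot,x)$ to an \emph{upper end} of some type $(x,\cdot)$. Call $x$ the position of the edge. Say that two unit edges \emph{conflict} if the upper end of one is the lower end of the other. Let $K$ be the graph of conflicts, whose vertices are the unit edges of $G$.

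Each edge $uv$ of $H$ gives a path in $K$. It starts at $e_u$, follows the first route up to $e_{uv}$, and follows the second route down to $e_v$. There are no other conflicts. Thus $K$ is obtained from $H$ by placing $2h+2$ new vertices on each edge. Placing two new vertices on an edge raises the vertex cover number by exactly one \cite{Pol}, so
\[
\tau(K)=\tau(H)+(h+1)|E(H)|.
\]
We claim that
\begin{equation}\label{eq:vc}
\opt_{2h+1}(D)\le\tau(K)\le\opt(\rho D)\qquad\text{for }1\le\rho<2-1/h.
\end{equation}

Two conflicting edges meet at a node of a type $(x,y)$ with $y-x\ge h-1$. Their other ends have types $(\cdot,x)$ and $(y,\cdot)$. If neither edge is cut, then (T2) gives a cluster of range at least $2h-1>\rho D$. So the edges cut by an optimal partition for the bound $\rho D$ form a vertex cover of $K$. This proves the second inequality.

For the first, delete from $G$ the edges of a minimum vertex cover of $K$. A node of type $(x,y)$ now keeps only edges of position $x$, or only edges of position $y$. Hence all edges of a component have the same position, and the component fits that position by (T1). Assign an isolated node of type $(x,y)$ to position $x$. Merge the components with equal positions. The positions are $-h$, $0$, $M$, $M+h$, the $h-2$ multiples of $h$ in $(0,M)$, and the $h-1$ multiples of $h-1$ in $(0,M)$. This gives at most $2h+1$ clusters and proves \eqref{eq:vc}.

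The graph $G$ is a subdivision of $H$ with pendant trees, so it is planar when $H$ is. Vertex cover is NP-hard on planar graphs \cite{GJS}, and (ii) follows.

Part (iii). There is a constant $\kappa_0>0$ such that it is NP-hard to distinguish $\tau(H)\le\ell$ from $\tau(H)>(1+\kappa_0)\ell$ on graphs of maximum degree $3$ \cite{BK}. We may assume that $|E(H)|\le3\ell$, since otherwise $\tau(H)>\ell$. Take $h=\lfloor1/\eta\rfloor+1$, so that $2-\eta<2-1/h$, and put
\[
B=\ell+(h+1)|E(H)|\le(3h+4)\ell\le10\ell/\eta.
\]
By \eqref{eq:vc}, the first case gives $\opt_{2h+1}(D)\le B$. The second gives $\opt((2-\eta)D)>B+\kappa_0\ell\ge(1+\kappa_0\eta/10)B$.
\end{proof}

A $\rho$-approximation for \textsf{budgeted max range} solves the $(\rho,1)$-gap problem. Together with Corollary~\ref{cor:budget}, this shows that the factors in Table~\ref{tb:k} also describe the approximability of that problem.

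\section{Trading range for cut weight}\label{sec:trade}

For range factors below $2$, some loss in cut weight is unavoidable. We now show that any fixed positive slack brings the cut factor below $2$, and that the linear rate in Theorem~\ref{thm:np}(iii) is correct.

Assume $D>0$ and scale to $D=1$. We use the relaxation of Kleinberg and Tardos \cite{KT}. Each node $v$ chooses a distribution $\mu_v$ on the node values in $[\alpha_v-1,\alpha_v]$, and the objective is
\begin{equation}\label{eq:lp}
\min\ \sum_{uv\in E}w_{uv}\|\mu_u-\mu_v\|.
\end{equation}
This is a linear program. Its value is at most $\opt(D)$, because each node may choose the smallest value of its cluster. Fix an optimal solution.

Let $0<\epsilon\le1$ and $\sigma\in[0,1)$. The \emph{cell} of a position $x$ is $\lfloor x/\epsilon+\sigma\rfloor$. Let $\Lambda_v$ be the set of cells of the points of $[\alpha_v-1,\alpha_v]$. It consists of at most $\lceil1/\epsilon\rceil+1$ consecutive integers. The classes of any labeling from the lists $\Lambda_v$ have range at most $1+\epsilon$. Let $p_v$ be the distribution on cells induced by $\mu_v$, so that $\|p_u-p_v\|\le\|\mu_u-\mu_v\|$.

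\subsection{Rounding by residues}

A \emph{$\beta$-sampler} on $\mathbb Z_q$ is a random map $f$ from distributions on $\mathbb Z_q$ to $\mathbb Z_q$ such that, for all $p$, $p'$ and $i$,
\[
\Pr[f(p)=i]\le\beta p(i),\qquad \Pr[f(p)\ne f(p')]\le\beta\|p-p'\|.
\]
The next lemma makes the loss depend only on the length of a list, however many cells there are.

\begin{lem}\label{lem:residue}
If $q\ge\lceil1/\epsilon\rceil+1$, then an efficient $\beta$-sampler on $\mathbb Z_q$ gives a $(1+\epsilon,\beta)$-algorithm.
\end{lem}
\begin{proof}
Extend each $\Lambda_v$ to $q$ consecutive cells, so that $v$ has one cell of each residue modulo $q$. Let $\bar p_v$ be the distribution of the residue under $p_v$. Draw one map $f$, and give each $v$ its cell of residue $f(\bar p_v)$. This cell lies in the support of $p_v$.

For an edge $uv$, let $J$ be the set of residues for which $u$ and $v$ have different cells. Then
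\[
\|p_u-p_v\|=\|\bar p_u-\bar p_v\|+\sum_{i\in J}\min\{\bar p_u(i),\bar p_v(i)\}.
\]
The edge is cut only if the two residues differ, or if both equal some $i\in J$. By the two properties of $f$, this has probability at most $\beta\|p_u-p_v\|$.
\end{proof}

The factor $4/3$ for three labels is known \cite{Chu}, and we include a short proof. For general $q$ we use exponential clocks \cite{BNS} with slightly distorted rates. Distorting a fractional solution before rounding it is also the idea of \cite{BSW}.

\begin{lem}\label{lem:sampler}
There is an efficient $\frac43$-sampler on $\mathbb Z_3$, and an efficient $(2-\frac1{4q})$-sampler on $\mathbb Z_q$ for every $q\ge2$.
\end{lem}
\begin{proof}
For $q=3$, order the residues uniformly at random and choose $\theta\in[0,1]$ uniformly. Split $[0,1]$ into consecutive intervals of lengths $p(i)$ in that order, and return the residue whose interval contains $\theta$. The output has distribution $p$. If $i$ is first and $j$ is last, the outputs for $p$ and $p'$ differ with probability at most $|p(i)-p'(i)|+|p(j)-p'(j)|$. The average of this bound is $\frac43\|p-p'\|$.

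For general $q$, let $\gamma=1/(2q)\le1/4$ and $\psi(x)=x-\gamma\min\{x,\gamma\}$. Draw independent exponential variables $\xi_i$ of mean $1$. For any nonzero nonnegative vector $p$, let $f(p)$ minimize $\xi_i/\psi(p(i))$. Then
\[
\pi_i:=\Pr[f(p)=i]=\psi(p(i))/Z,\qquad Z=\sum_j\psi(p(j)).
\]
If $p$ is a distribution, then $1-\gamma/2\le Z\le1$. So $\pi_i\le\frac87p(i)$, which gives the first property.

If $p(i)$ alone increases, the output can only change to $i$. The probability of a change therefore equals the increase in $\pi_i$. Away from the breakpoint of $\psi$,
\[
\frac{\partial\pi_i}{\partial p(i)}=\frac{\psi'(p(i))(1-\pi_i)}{Z}.
\]
At a distribution $p$, the numerator is at most $1-\gamma$ if $p(i)<\gamma$. If $p(i)>\gamma$, then $\pi_i\ge\gamma-\gamma^2\ge3\gamma/4$, and the numerator is at most $1-3\gamma/4$. In both cases the derivative is at most
\[
\frac{1-3\gamma/4}{1-\gamma/2}\le1-\frac\gamma4 .
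\]
Now divide the segment from $p$ to $p'$ into equal pieces, and traverse each piece by changing one coordinate at a time. The total movement is $2\|p-p'\|$. As the pieces shrink, the intermediate vectors have sum $1+o(1)$, so the derivative bound holds along the way up to a uniform $o(1)$. A union bound gives $\Pr[f(p)\ne f(p')]\le(2-\gamma/2)\|p-p'\|$.
\end{proof}

\subsection{Rounding by parity}

When $\epsilon$ is close to $1$, a random $\sigma$ leaves most nodes with only two cells. The next rounding loses nothing on edges between such nodes.

\begin{lem}\label{lem:near2}
For $1/2\le\epsilon\le1$ there is a randomized $(1+\epsilon,\,1/\epsilon)$-algorithm.
\end{lem}
\begin{proof}
Choose $\sigma$ uniformly. Then $\chi_v=|\Lambda_v|-2$ is $0$ or $1$, and its expectation is $1/\epsilon-1$. Order all cells with the even ones before the odd ones. Within each parity use increasing or decreasing order, according to one fair coin. Each node $v$ splits $[0,1]$ into consecutive intervals of lengths $p_v(j)$, $j\in\Lambda_v$, in this order. It takes the cell whose interval contains a common uniform point $\theta$.

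Call a cell \emph{inner} for $v$ if $|\Lambda_v|=3$ and the cell is second among $\Lambda_v$ in the order. If $\Lambda_v=\{j-1,j,j+1\}$, the inner cell is $j-1$ or $j+1$, each with probability $1/2$. The interval of any cell that is not inner starts at $0$ if the cell is even, and ends at $1$ if it is odd.

Fix an edge $uv$, the shift $\sigma$ and the coin, and let $\Delta=\|p_u-p_v\|$. Let $j\in\Lambda_u\cap\Lambda_v$. If $j$ is inner for neither node, its two intervals overlap in length $\min\{p_u(j),p_v(j)\}$. In any case, their left ends are the masses that $p_u$ and $p_v$ give to the cells preceding $j$, and these differ by at most $\Delta$. So the overlap is always at least $\min\{p_u(j),p_v(j)\}-\Delta$. The edge is therefore cut with probability at most $(1+I)\Delta$, where $I$ counts the common cells that are inner for $u$ or for $v$.

If $\Lambda_u=\Lambda_v$, then $I=(\chi_u+\chi_v)/2$. If the lists differ and one has three cells, then the other contains at most one of its two extreme cells. So in all cases the average of $I$ over the coin is at most $(\chi_u+\chi_v)/2$. Using $\Delta\le\|\mu_u-\mu_v\|$ and averaging over $\sigma$, the edge is cut with probability at most $\|\mu_u-\mu_v\|/\epsilon$.
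\end{proof}

\begin{thm}\label{thm:trade}
For $0<\epsilon\le1$ there is a randomized polynomial time $(1+\epsilon,\,2-\epsilon/12)$-algorithm. For $1/2\le\epsilon\le1$ the cut factor improves to $\min\{4/3,1/\epsilon\}$. These bounds hold with no cluster limit, and with any fixed limit $k$.
\end{thm}
\begin{proof}
Combine Lemmas~\ref{lem:residue}--\ref{lem:near2}, using $\lceil1/\epsilon\rceil+1\le3/\epsilon$. For fixed $k$, solve \eqref{eq:lp} with the positions restricted to each set of at most $k$ node values, and round the best solution. The roundings use only cells of positive mass, so they produce at most $k$ clusters.
\end{proof}

\subsection{Min max range cut}

\begin{cor}
The \textsf{min max range cut} problem is solvable in polynomial time for $k=2$ and is NP-hard for every $k\ge3$. With no cluster limit or a fixed one, it has a randomized $10/7$-approximation.
\end{cor}
\begin{proof}
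For $k=2$, run Algorithm~\ref{alg:k} for every difference $D$ of node values and keep the best result. For hardness, scale the finite weights in the proof of Theorem~\ref{thm:np}(i) to have sum less than $1$. An optimal partition then has range $2$ and gives a minimum $3$-terminal cut.

For the approximation, try every difference $D$. Run the $(3/2,4/3)$-algorithm, and also the $(1,2)$-algorithm that rounds \eqref{eq:lp} as in \cite{KT}. Keep the best partition. If an optimal partition has range $D^*$ and cut weight $C^*$, the expected objective value is at most
\[
\tfrac67\bigl(\tfrac32D^*+\tfrac43C^*\bigr)+\tfrac17(D^*+2C^*)=\tfrac{10}7(D^*+C^*).\qedhere
\]
\end{proof}

\section{Hardness of cut factors below 2}\label{sec:ugc}

The integrality gap example of \cite{KT} is a clique on $q$ nodes in which node $i$ may take any label except $i$. Range constraints only give lists that are intervals, and filling the holes in these lists lets the whole clique take one label. We overlay many copies of the example so that a node cannot tell where its hole is. A similar idea underlies the lower bounds for finding an interior point of a data set privately \cite{BNSV,ALMM}. We use two published results.

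\begin{fact}[{Gravin, Sun and Tang \cite[Lemma 2.4]{GST}}]\label{f:osi}
For every $r\ge2$ and $\delta>0$ there are an integer $N$ and a random set $\{s_1<\dots<s_r\}\subseteq\{1,\dots,N\}$ with the following property. For any two index sets $I,J$ of equal size, the distributions of $\{s_i:i\in I\}$ and $\{s_j:j\in J\}$ have total variation distance at most $\delta$. One can take $N$ to be a tower of $r-1$ exponentials with base $O(r^2/\delta)$.
\end{fact}

\begin{fact}[{Ene, Vondr\'ak and Wu \cite{EVW}, extending \cite{MNRS}, as stated in \cite[Theorem 3.4]{CM}}]\label{f:evw}
Let $\Gamma$ be a finite set of cost functions on a finite label set, with values in $[0,1]\cup\{\infty\}$, that includes the indicator of two labels being different. Consider minimizing a nonnegative weighted sum of functions from $\Gamma$. Suppose that some instance has optimum $s$ and that its basic linear relaxation has optimum $c$. Under the UGC, for every $\zeta>0$ there is $\lambda>0$ such that it is NP-hard to distinguish instances of optimum less than $(c+\zeta)\lambda$ from instances of optimum at least $(s-\zeta)\lambda$.
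\end{fact}

We take the labels $1,\dots,N$. Let $\Gamma$ consist of the indicator of different labels and, for each interval of labels, the unary function that is $0$ on the interval and $\infty$ elsewhere. The instances are then the labeling problems with interval lists. The basic relaxation is \eqref{eq:lp}, with each $\mu_v$ supported on the list of $v$.

\begin{lem}\label{lem:gap}
For every $q\ge3$ there is a labeling instance with interval lists in $\{1,\dots,N\}$, where $\log^*N=O(q)$, whose optimum is at least $\frac2q(1-\frac1q)$ and whose relaxation has value at most $\frac1{q-1}$.
\end{lem}
\begin{proof}
Apply Fact~\ref{f:osi} with $r=2q-1$ and $\delta=1/q^2$. By starting from $\delta/2$ and perturbing, we may assume that the probabilities are rational. Write the random set as
\[
x_1<y_1<x_2<\dots<y_{q-1}<x_q,
\]
and let $X_i=\{x_1,\dots,x_q\}\setminus\{x_i\}$. The instance has a node for every $(q-1)$-subset $X$ of $\{1,\dots,N\}$, with the list $[\min X,\max X]$. Choose a pair $\{i,j\}$ of distinct indices uniformly. The weight of an edge is the probability that it equals $\{X_i,X_j\}$.

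Let $\mu_X$ be uniform on $X$. Every edge of positive weight then has distance $1/(q-1)$, which bounds the relaxation.

Fix a labeling $g$. For $1<i<q$ we claim that
\begin{equation}\label{eq:hole}
\Pr[\,y_{i-1}<g(X_i)\le y_i\,]\le\delta .
\end{equation}
Call a $q$-set $Y$ \emph{good} if its $i$th smallest element $y$ satisfies $g(Y\setminus\{y\})\le y$. In both $X_i\cup\{y_i\}$ and $X_i\cup\{y_{i-1}\}$, the added element is the $i$th smallest. So the left side of \eqref{eq:hole} equals
\[
\Pr[X_i\cup\{y_i\}\text{ is good}]-\Pr[X_i\cup\{y_{i-1}\}\text{ is good}],
\]
which is at most $\delta$ by Fact~\ref{f:osi}.

Suppose that $X_1,\dots,X_q$ all receive the same label $z$. The lists of $X_1$ and $X_q$ force $x_2\le z\le x_{q-1}$. Hence $y_{i-1}<z\le y_i$ for some $1<i<q$. By \eqref{eq:hole}, this happens with probability at most $q\delta=1/q$. Whenever the labels are not all equal, at least $q-1$ of the $\binom q2$ pairs are cut. The cost of $g$ is therefore at least $\frac2q(1-\frac1q)$.
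\end{proof}

\begin{thm}\label{thm:ugc}
Assume the UGC. For every $q\ge5$ there is $N$ with $\log^*N=O(q)$ such that the $(\rho,\,2-4/q)$-gap problem for $N$ clusters is NP-hard whenever $1\le\rho<1+1/N$. In particular, \textsf{bounded range cut} is NP-hard to approximate within any constant below $2$, and the best cut factor at range factor $1+\epsilon$ is at least $2-O(1/\log^*(1/\epsilon))$ as $\epsilon\to0$.
\end{thm}
\begin{proof}
The two bounds in Lemma~\ref{lem:gap} have ratio $2(1-1/q)^2>2-4/q$. By Fact~\ref{f:evw}, it is NP-hard to distinguish interval labeling instances on $\{1,\dots,N\}$ of optimum at most $B$ from those of optimum greater than $(2-4/q)B$.

Given such an instance, put $D=N$ and replace each node with list $[x,y]$ by a node of type $(x,y)$. By (T1), a labeling gives a partition of the same cost with at most $N$ clusters and range at most $D$.

Conversely, take a partition of finite cut weight and range at most $\rho D<N+1$. The values are integers, so its range is at most $D$. By (T2), any two lists $[x,y]$ and $[x',y']$ in one cluster satisfy $x'\le y$. The largest left endpoint in the cluster therefore belongs to all of its lists. Giving this label to the whole cluster yields a labeling of no greater cost.

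For the last assertion, take the largest $q$ whose $N$ is less than $1/\epsilon$.
\end{proof}

\begin{cor}
Under the UGC, undirected triangle-cast is NP-hard to approximate within any constant below $2$. The $2$-approximation of \cite{CM} is therefore optimal.
\end{cor}
\begin{proof}
In the instances above, a node of type $(x,y)$ consists of a low node of value $y$ and a high node of value $x+N$. Give these the keys $y$ and $x$. The pairs that must be separated are exactly those formed by a low node and a high node of larger key. Sort all nodes by key, placing high nodes first in ties. Call the $i$th node $s_i$ if it is low and $t_i$ if it is high, and supply the missing terminals as isolated nodes. The pairs to be separated among the original nodes are now those $(s_i,t_j)$ with $i\le j$.
\end{proof}

\section{Conclusions}\label{sec:conc}

A bound on the range of every cluster can be handled at the price of a factor $2$ in the range or a factor $2$ in the cut weight. Neither factor can be improved on its own, assuming $\mathrm P\ne\mathrm{NP}$ and, for the second, the UGC. Paying in the range takes only one minimum cut and uses no extra clusters. At range factor $2-\eta$, the best cut factor is $1+\Theta(\eta)$.

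Three questions remain open. For fixed $k\ge5$, our bounds on the range threshold differ by $\Theta(1/k^2)$. At range factor $1+\epsilon$, the possible saving below the cut factor $2$ is only known to lie between $\Omega(\epsilon)$ and $O(1/\log^*(1/\epsilon))$. Finally, our algorithms rely on merging clusters, so they do not cover the variant that requires exactly $k$ nonempty clusters.

\end{document}
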